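# On the Benefits of Watching a Learner for Regret Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a stochastic decision problem in which one agent, the *follower*, sees the actions of another learner, the *leader*, but not its rewards. Jung, Kannan and Lutz (2020) showed that the follower can have bounded regret if the leader's regret has a light tail. The optimal regret under the usual assumption, a bound on the leader's expected regret, has remained open. We show that the leader's regret takes the place of the horizon. If the leader has expected regret $O(g(T))$, our algorithm turns any policy with regret $(c+o(1))\ln T$ into a follower with regret at most $(c+o(1))\ln g(T)$. This holds for every problem with finitely many actions and bounded rewards. We prove a corresponding lower bound, with the Graves–Lai constant, on every instance and behind every such leader. For Bernoulli bandits and logarithmic-regret leaders, the optimal regret is therefore asymptotic to the Lai–Robbins constant times $\ln\ln T$. Finally, we consider a family of structured problems that includes linear bandits and tabular reinforcement learning. There, a follower that also sees the leader's outcomes has bounded regret behind every consistent leader.

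## 1 Introduction

We consider regret minimization by an agent that can watch another agent learn the same task. A learner working alone must explore, and its regret grows at least as fast as $c^*\ln T$ for an instance-dependent constant $c^*$ (Lai and Robbins, 1985; Graves and Lai, 1997). A follower may hope to avoid this cost, because the leader's choices reveal what the leader has learned.

Jung, Kannan and Lutz (2020) formalized this as *free riding*. In their partial-information setting, only actions are visible. They showed that copying the leader's most frequent action gives bounded regret, provided that the leader suffers linear regret with probability $O(T^{-w})$ for some $w>1$. They also showed that logarithmic expected regret does not suffice for this rule.

The tail assumption is restrictive. In many exponential families, every asymptotically optimal policy suffers linear regret with probability $T^{-1+o(1)}$ (Fan and Glynn, 2021). This leaves the following question.

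> What is the optimal regret of a follower that sees only the leader's actions and knows only the order of the leader's expected regret?

To our knowledge, nothing better than $O(\ln T)$ was known behind a general logarithmic-regret leader, and bounded regret had not been ruled out.

Our starting point is the analysis of free exploration by Hou, Zhong and Tan (2026). They treat the Lai–Robbins requirement as a quota. Free samples fill part of it, and the agent incurs regret only for the remainder. We apply this accounting when the free resource is another agent's behavior. The quota is $\ln T$ nats of evidence, and a leader with regret $g(T)$ turns out to supply $\ln(T/g(T))$ of them.

### 1.1 Motivating Examples

**Competing platforms:** A firm can see which advertisement a rival displays, but not the revenue it produces. The firm may believe that the rival runs a sound learning algorithm without knowing which one. It must decide how much testing of its own is still needed.

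**Shared robot logs:** Two operators run identical robots in the same environment. One of them may disclose only the controller used in each episode, or it may disclose the full trajectories. Our results quantify what each kind of disclosure is worth to the other.

| Follower sees | Assumption on the leader | Problems | Regret | Reference |
|---|---|---|---|---|
| Actions | Light regret tail | Multi-armed bandits | $O(1)$ | Jung et al. |
| Actions | Expected regret $O(g(T))$ | Any finite action set | $c^*\ln g(T)$ | Theorems 3, 4 |
| Actions and outcomes | Samples every arm $\gamma\ln T$ times, for large $\gamma$ | Multi-armed and contextual bandits | $O(1)$ | Jung et al. |
| Actions and outcomes | Consistent | Polyhedral classes, including tabular reinforcement learning | $O(1)$ | Theorem 8 |

*Table 1: Comparison of guarantees. The constant $c^*$ is attained whenever a learner working alone can attain it.*

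### 1.2 Main Contributions

- We design Benchmark-then-Copy (BtC), which uses any logarithmic-regret policy as a black box. Behind a leader with regret $O(g(T))$, its regret exceeds that of the black box at horizon about $g(T)\ln^3 g(T)$ by at most a constant (Theorem 3).

- We prove the lower bound $c^*\ln g(T)$ for a natural class of followers (Theorem 4). It holds behind every leader with regret $O(g(T))$, and it matches the upper bound whenever the black box is asymptotically optimal (Corollary 5). Bounded regret can be impossible even if the leader is asymptotically optimal and its policy is known.

- For polyhedral classes of structured problems, we design a follower that sees outcomes and has bounded regret behind every consistent leader, including leaders that watch the follower (Theorem 8). A two-instance example shows that this fails for general classes (Proposition 9).

### 1.3 Related Works

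Free riding in experimentation goes back to Bolton and Harris (1999). Celis and Salehi (2017) bound an agent's regret in terms of the samples collected by its neighbors. Wang et al. (2020) concentrate all exploration in a leader whose policy they design. Degenne, Garcelon and Perchet (2018) obtain bounded regret from free observations that arrive at a linear rate.

The closest work is Jung et al. (2020). With visible rewards, they require every arm to be sampled $\gamma\ln T$ times with high probability, where $\gamma>2\ln 2/\Delta_{\min}^2$. Asymptotically optimal Bernoulli policies do not meet this requirement. We borrow several devices from them: doubling epochs, copying the most frequent action, falling back on UCB, and a mixture argument for sample counts. Our lower bound develops their example of a leader that occasionally abandons learning.

From Hou et al. (2026) we take the quota accounting and the pairing of a low-confidence test with forced sampling. Section 6 also uses a $\beta\ln T$ screening level and alternatives that perturb several coordinates at once, as they do. The usefulness of knowing the optimal value was studied by Bubeck, Perchet and Rigollet (2013). BtC estimates this value.

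## 2 Problem Formulation

**Notations:** Let $[n]=\{1,\dots,n\}$. We write $\mathrm{KL}$ for the Kullback–Leibler divergence and $\mathrm{kl}(p,q)$ for its Bernoulli version. Constants in $O(\cdot)$ may depend on the instance and the policies, but not on time.

There are $K$ actions. An instance $\nu$ assigns to each action $a$ a distribution $\nu_a$ of *outcomes*. An outcome consists of a reward in $[0,1]$ and possibly other observations. The instance belongs to a known class $\Lambda$. This is the framework of Foster et al. (2021) with finitely many decisions. In episodic reinforcement learning, an action is a deterministic Markov policy and an outcome is a trajectory.

Let $V_a$ be the mean reward of $a$. Put $V^*=\max_aV_a$ and $\Delta_a=V^*-V_a$, and let $\Delta_{\min}$ be the smallest positive gap.

In round $t$, the leader plays $A_t$ and the follower plays $B_t$. They receive independent outcomes from $\nu_{A_t}$ and $\nu_{B_t}$. Policies may be randomized and do not know the horizon. A policy is *self-reliant* if it uses only its own history. Until Section 6, the leader uses a self-reliant policy $\pi$, and the follower sees its own history and $A_1,\dots,A_{t-1}$. The two regrets are
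$$R_T(\pi;\nu)=\mathbb E\sum_{t\le T}\Delta_{A_t},\qquad F_T(\pi;\nu)=\mathbb E\sum_{t\le T}\Delta_{B_t}.$$

Let $\mathrm{Alt}(\nu)$ be the set of $\lambda\in\Lambda$ such that

- $\mathrm{KL}(\nu_a,\lambda_a)$ is finite for all $a$, and is zero if $a$ is optimal in $\nu$;
- no action that is optimal in $\nu$ is optimal in $\lambda$.

The *Graves–Lai constant* is
$$c^*(\nu)=\inf\Big\{\sum_a\eta_a\Delta_a:\ \eta\in[0,\infty)^K,\ \sum_a\eta_a\mathrm{KL}(\nu_a,\lambda_a)\ge1\ \ \forall\lambda\in\mathrm{Alt}(\nu)\Big\}.\tag{1}$$
It is finite, since Pinsker's inequality shows that taking $\eta_a=1/(2\Delta_a^2)$ for suboptimal $a$ is feasible. A self-reliant policy $\pi$ is *asymptotically optimal* if $\limsup_T R_T(\pi;\nu)/\ln T\le c^*(\nu)$ for all $\nu\in\Lambda$.

## 3 $g$-Consistent Followers: A Class of Policies for Watching a Learner

**Definition 1 (Rates).** A *rate* is a concave, nondecreasing, unbounded sequence $g(0)=0,g(1),g(2),\dots$ with $g(T)=O(T^\alpha)$ for some $\alpha<1$. The class $\mathcal L(g)$ consists of the self-reliant policies with $R_T(\pi;\nu)=O(g(T))$ for every $\nu\in\Lambda$.

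The main examples are $\ln(1+T)$ and $T^\alpha$. A follower can match the leader's regret by repeating the leader's last action. We ask it to improve on this as much as a consistent policy improves on linear regret.

**Definition 2 ($g$-Consistent Followers).** A follower is *$g$-consistent* if $F_T(\pi;\nu)=o(g(T)^p)$ for all $p>0$, $\pi\in\mathcal L(g)$ and $\nu\in\Lambda$.

The following heuristic suggests the answer. A leader in $\mathcal L(g)$ can spend about $g(T)$ rounds, in expectation, behaving as if the instance were a different one. A follower that has collected $x$ nats of evidence is misled in a fraction $e^{-x}$ of those rounds. It therefore needs $x\approx\ln g(T)$, and each nat costs $c^*(\nu)$.

## 4 Upper Bound on the Regret

BtC keeps a private run of a self-reliant policy $\pi_0$, which it pauses and resumes. The private run sees only the rounds that it plays. Let $s$ be its current number of steps and $\bar V_s$ its average reward. Define
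$$G(T)=g(T)+3,\qquad n(T)=\lceil G(T)\ln^3G(T)\rceil.$$
For $j\ge0$, *epoch $j$* consists of rounds $2^j+1,\dots,2^{j+1}$. Let $a_j$ be the leader's most frequent action in the first $2^j$ rounds, with ties broken by index.

> **Algorithm 1: Benchmark-then-Copy (BtC)**
>
> **Inputs:** a rate $g$ and a self-reliant policy $\pi_0$.
>
> Play any action in round 1. In each epoch $j=0,1,\dots$:
>
> 1. Play $a_j$ for $m_j=\min\{(j+1)^2,2^j\}$ *forced* rounds. Let $U_j$ be the average of these rewards plus $m_j^{-1/4}$.
> 2. In each remaining round, *copy* $a_j$ if $s\ge n(2^j)$ and $\bar V_s-s^{-1/4}\le U_j$. Otherwise, advance the private run by one step.

The private run serves only to estimate $V^*$. BtC never needs it to agree with the leader on an action, so multiple optimal actions cause no difficulty.

**Theorem 3 (Upper Bound on the Regret).** *Suppose that $R_T(\pi_0;\nu)=O(\ln T)$ and $R_T(\pi;\nu)=O(g(T))$. Then BtC satisfies*
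$$F_T(\pi;\nu)\le R_{n(T)}(\pi_0;\nu)+O(1).$$

The proof is in Appendix A.1. A suitable $\pi_0$ always exists. For rewards in $[0,1]$, UCB1 has regret at most
$$\sum_{a:\Delta_a>0}\Big(\frac{8\ln T}{\Delta_a}+5\Delta_a\Big)\tag{2}$$
(Auer, Cesa-Bianchi and Fischer, 2002, Theorem 1). Hence every class admits a $g$-consistent follower with regret $O(\ln g(T))$.

## 5 Lower Bound and Asymptotic Optimality

### 5.1 Information-Theoretic Lower Bound

Changing only the instance does not give a useful lower bound, since the leader's actions may then reveal the change. We change the instance and the leader together. The new leader imitates the old one on the old instance for a random time, whose tail is as heavy as its regret guarantee permits.

**Theorem 4.** *(i) Every $g$-consistent follower satisfies, for every $\pi\in\mathcal L(g)$ and every $\nu\in\Lambda$,*
$$\liminf_{T\to\infty}\frac{F_T(\pi;\nu)}{\ln g(T)}\ge c^*(\nu).$$

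*(ii) Let $\pi$ be self-reliant, $\nu\in\Lambda$ and $\delta\in(0,1)$. There is a self-reliant $\pi'$, with $R_T(\pi';\lambda)\le R_T(\pi;\lambda)+o(\ln T)$ for all $\lambda\in\Lambda$, that has the following property. If a follower has $F_T(\pi';\lambda)=o((\ln T)^p)$ for all $p>0$ and $\lambda\in\Lambda$, then*
$$\liminf_{T\to\infty}\frac{F_T(\pi';\nu)}{\ln\ln T}\ge(1-\delta)\,c^*(\nu).$$

The proof is in Appendix B.1. In part (ii), the follower may be designed for $\pi'$, and $\pi'$ is asymptotically optimal if $\pi$ is. When $c^*(\nu)>0$, no follower has bounded regret behind $\pi'$ on all instances.

Part (i) also shows that the follower cannot adapt to an unknown rate. If its regret is subpolynomial behind every leader with regret $O(T^\alpha)$, then it pays at least $(\alpha-o(1))c^*(\nu)\ln T$ even behind an asymptotically optimal leader.

### 5.2 Asymptotic Optimality

Since $\ln n(T)\sim\ln g(T)$, Theorems 3 and 4 combine as follows.

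**Corollary 5.** *If $\pi_0$ is asymptotically optimal, then BtC is $g$-consistent and*
$$\lim_{T\to\infty}\frac{F_T(\pi;\nu)}{\ln g(T)}=c^*(\nu)\qquad\text{for all }\pi\in\mathcal L(g),\ \nu\in\Lambda.$$
*In an arbitrary class, the optimal order for $g$-consistent followers is $\Theta(\ln g(T))$ whenever $c^*(\nu)>0$.*

For Bernoulli bandits with means in $(0,1)$, we have $c^*(\nu)=\sum_{a:\Delta_a>0}\Delta_a/\mathrm{kl}(V_a,V^*)$, and KL-UCB is asymptotically optimal (Garivier and Cappé, 2011). For logarithmic-regret leaders, the optimal regret is therefore
$$(1+o(1))\sum_{a:\Delta_a>0}\frac{\Delta_a}{\mathrm{kl}(V_a,V^*)}\,\ln\ln T.$$
A leader known only to have regret $O(\sqrt T)$ saves exactly half of the Lai–Robbins regret.

The proof of Theorem 3 uses self-reliance only to make the leader's actions independent of the follower's samples and internal randomness. The theorem can thus be applied inductively along a chain of agents, taking as rates the iterates of $\ln(1+\cdot)$.

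**Corollary 6.** *Let agent 1 use an asymptotically optimal policy, and let agent $k+1$ see only its own history and the actions of agent $k$. With BtC, every agent $k$ has regret at most $(c^*(\nu)+o(1))\ln^{(k)}T$, where $\ln^{(k)}$ is the $k$-fold logarithm.*

## 6 Visible Outcomes in Structured Problems

We now let the follower see the leader's outcomes. In a structured problem, a consistent leader may leave some actions or states almost unexplored. A lower bound on every sample count is therefore unavailable, and the follower must decide whether the samples that were collected suffice.

**Definition 7 (Polyhedral Classes).** A class is *polyhedral* if it has the following description.

- There are $d$ *sources*, Borel sets $\{0,1\}\subseteq\mathcal X_i\subseteq[0,1]$, and a polytope $\Theta\subseteq[0,1]^d$. The instances are given by all tuples $\xi=(\xi_i)_{i\in[d]}$ of distributions on the $\mathcal X_i$ whose mean vector $\mu$ lies in $\Theta$.
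- Each action is a known rule that draws at most $H\ge1$ independent samples, choosing each source in view of the earlier draws. The outcome is the list of draws, and the reward is a known function of it.
- The mean reward $V_a$ depends only on $\mu$.

Finite-armed linear and Lipschitz bandits are polyhedral, with one source per arm. So are tabular episodic Markov decision processes with normalized returns and rewards drawn independently of transitions. Each reward is one source. Each transition uses a sequence of Bernoulli sources, the $k$th of which decides whether the next state is $k$ given that it is not in $[k-1]$. Here $\Theta$ is a cube.

Write $\Delta_a(\theta)$ for the gap of $a$ at mean vector $\theta$, and put
$$\beta=\frac1{2\ln(4H)},\qquad w_j=4\ln(j+2).$$

> **Algorithm 2: Audit-then-Copy (AtC)**
>
> Play any action in round 1. In each epoch $j=0,1,\dots$, with $n=2^j$:
>
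> 1. Let $N_i$ and $\hat\mu_i$ be the number and the average of both agents' draws from source $i$ in the first $n$ rounds ($\hat\mu_i=0$ if $N_i=0$).
> 2. The audit *passes* if some $\theta\in\Theta$ satisfies
> $$N_i(\theta_i-\hat\mu_i)^2\le w_j\quad\text{for all }i\in[d],\tag{A1}$$
> $$\sum_{i:\lambda_i\ne\theta_i}N_i\ge\beta\,\Delta_{a_j}(\lambda)\ln n\quad\text{for all }\lambda\in\Theta.\tag{A2}$$
> 3. If it passes, play $a_j$ throughout the epoch. Otherwise, run a fresh copy of UCB1 for the epoch.

Evaluating $V_a$ on Bernoulli sources shows that it is a polynomial on $\Theta$. The audit is thus a semialgebraic, and hence measurable, condition on $\hat\mu$.

**Theorem 8.** *Let $\Lambda$ be polyhedral, and allow the leader to use the histories of both agents. Suppose that, when paired with AtC, the leader has regret $o(T^p)$ for all $p>0$ on all instances. Then AtC has bounded regret on every instance.*

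The proof is in Appendix A.2. The audit asks for far less evidence than a learner working alone would need, and the leader's consistency supplies the rest. If a suboptimal action passes, the data favor a nearby instance by a factor $n^{\gamma-o(1)}$, for some $\gamma>0$. The action is suboptimal there too, so the leader prefers it there with probability at most $n^{-1+o(1)}$. On the true instance, the probability is then at most $n^{-1-\gamma+o(1)}$.

This argument needs the nearby instance to belong to the class, and the conclusion can fail otherwise.

**Proposition 9.** *Let $\Lambda$ consist of the two Bernoulli bandits with means $(\frac12,\frac14)$ and $(\frac12,\frac34)$. There is a self-reliant leader with regret $O(\ln T)$ on both, behind which every follower, even one that sees outcomes, has $\max_{\nu\in\Lambda}F_T\ge\frac1{16}\ln\ln T$ for all large $T$.*

The proof is in Appendix B.2.

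## 7 Conclusions and Future Works

**Conclusions.** Watching the actions of a learner with regret $O(g(T))$ replaces $\ln T$ by $\ln g(T)$ in the classical instance-dependent bounds and leaves the constant unchanged. In polyhedral problems, also seeing the outcomes of a consistent learner reduces the regret to a constant.

**Future Works.** We have not optimized the additive constants, and we make no claim that AtC is computationally efficient. Theorem 3 assumes that the leader ignores the follower, and we do not know the optimal action-only regret without this assumption. It would also be useful to characterize the non-polyhedral classes in which visible outcomes give bounded regret.

## Appendix A. Proof of the Upper Bounds

### A.1 Proof of Theorem 3

Assume that some action is suboptimal, and write $\Delta=\Delta_{\min}$, $G_j=G(2^j)$ and $n_j=n(2^j)$. We realize the process from three independent parts: the leader's trajectory, an infinite trajectory of $\pi_0$ that is revealed one step at a time, and the outcomes of the follower's other rounds.

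Let $D_s$ be the sum of the gaps in the first $s$ private steps, and put $r(s)=\mathbb ED_s=R_s(\pi_0;\nu)$. The process
$$W_s=s\bar V_s-sV^*+D_s$$
is a martingale. Given the past and the action, each increment is centered and lies in an interval of length one. By the Azuma–Hoeffding inequality, $\mathbb P(\pm W_s\ge x)\le e^{-2x^2/s}$.

**The leader's errors.** Put $p_j=\mathbb P(\Delta_{a_j}>0)$ and $S_j=\sum_{k\le j}2^kp_k$, with $S_{-1}=0$. Suppose that $k$ is the last index up to $j$ for which $a_k$ is suboptimal. Then $\sum_{l\le j}2^l\mathbf 1\{\Delta_{a_l}>0\}<2^{k+1}$, while the leader has made at least $2^k/K$ suboptimal plays by round $2^j$. Taking expectations gives, for a constant $C>0$,
$$S_j\le\frac{2K}{\Delta}R_{2^j}(\pi;\nu)\le CG_j.\tag{3}$$
In particular, $p_j\le CG_j2^{-j}$ decays geometrically.

**Forced rounds.** Their expected regret is at most $\sum_j(j+1)^2p_j<\infty$.

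**Private steps.** Call epoch $j$ *low* if $U_j<V^*$. This event is independent of the private trajectory. By Hoeffding's inequality, it has probability at most $p_j+e^{-2\sqrt{m_j}}$.

Let $\sigma$ be the supremum of the $s\ge1$ with $\bar V_s-s^{-1/4}>V^*$, or $0$ if there is none. This inequality implies $W_s>s^{3/4}$, so $\mathbb E\sigma\le\sum_sse^{-2\sqrt s}<\infty$.

Consider the last private step taken by round $T$, and let $j$ be its epoch. If that epoch is not low, the step starts from a count $s<n(T)$ or $s\le\sigma$. If it is low, the step ends at a count of at most $2^{j+1}$. The gaps of the private steps therefore sum to at most
$$D_{n(T)}+\sigma+1+\sum_j\mathbf 1\{j\text{ is low}\}\,D_{2^{j+1}}.$$
By independence and $r(2^{j+1})=O(j+1)$, this has expectation $r(n(T))+O(1)$.

**Copying rounds.** Choose $j_0$ such that, for all $j\ge j_0$, we have $m_j=(j+1)^2$ and $\max\{m_j^{-1/4},n_j^{-1/4}\}\le\Delta/8$. Suppose that a suboptimal $a_j$ is copied in an epoch $j\ge j_0$. Then one of two events occurs.

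1. The average forced reward exceeds $V_{a_j}+\Delta/4$. This has probability at most $e^{-m_j\Delta^2/8}$.
2. Some $s\ge n_j$ satisfies $\bar V_s\le V^*-\Delta/2$.

In the second case, $D_s\ge s\Delta/4$ or $-W_s\ge s\Delta/4$. Since $D_s$ is nondecreasing, Markov's inequality on the blocks $[2^kn_j,2^{k+1}n_j)$ bounds the probability of this case by
$$\sum_{k\ge0}\frac{4r(2^{k+1}n_j)}{2^kn_j\Delta}+\sum_{s\ge n_j}e^{-s\Delta^2/8}=O\Big(\frac{\ln n_j}{n_j}\Big)=O(\phi(G_j)),$$
where $\phi(x)=1/(x\ln^2x)$. The second event is independent of $a_j$. The copying rounds thus have expected regret at most
$$2^{j_0}+\sum_{j\ge j_0}2^je^{-(j+1)^2\Delta^2/8}+O\Big(\sum_j2^jp_j\,\phi(G_j)\Big).$$
The first series converges. For the second, $\phi$ decreases on $[3,\infty)$, and (3) gives $G_j\ge\max\{3,S_j/C\}$. Hence
$$\sum_j(S_j-S_{j-1})\,\phi(G_j)\le\int_0^\infty\phi\big(\max\{3,x/C\}\big)\,dx<\infty.$$
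Adding round 1 and the three kinds of rounds proves the theorem. ∎

### A.2 Proof of Theorem 8

Fix an instance $\xi$ with mean vector $\mu$, and write $n=2^j$. We use three facts.

First, coupling Bernoulli sources draw by draw shows that $V_a$ is $H$-Lipschitz on $\Theta$ in the sup norm. Hence $\Delta_a$ is $2H$-Lipschitz.

Second, $a_j=a$ means that the leader has played $a$ at least $n/K$ times. Markov's inequality and the assumption on the leader give, for each fixed instance $\xi'$ in which $a$ is suboptimal,
$$\mathbb P_{\xi'}(a_j=a)\le n^{-1+o(1)}.\tag{4}$$

Third, suppose that $\xi_i'(dx)\ge\rho_i(x)\xi_i(dx)$ for all $i$, with $\rho_i\ge0$. The agents' policies are the same under both instances. Every event $E$ determined by the first $n$ rounds therefore satisfies
$$\mathbb P_{\xi'}(E)\ge\mathbb E_\xi\Big[\mathbf 1_E\prod_{i}\prod_{s\le N_i}\rho_i(X_{i,s})\Big],\tag{5}$$
where $X_{i,s}$ is the $s$th pooled draw from source $i$. We take $\rho_i=1$ for unchanged sources.

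**Lemma 10.** *The audit in epoch $j$ fails with probability $O((j+2)^{-3})$.*

*Proof.* We show that $\theta=\mu$ satisfies both conditions with the required probability.

For (A1), note that $N_i\le2Hn$. Hoeffding's maximal inequality gives, for every $k\ge0$,
$$\mathbb P\Big(\exists s\in[2^k,2^{k+1}):\ \Big|\sum_{l\le s}(X_{i,l}-\mu_i)\Big|>\sqrt{sw_j}\Big)\le2e^{-w_j}.$$
Thus (A1) fails with probability at most $2d(j+2+\log_2H)(j+2)^{-4}$.

For (A2), given $I\subseteq[d]$ and an action $a$, define
$$\varepsilon=\varepsilon(I,a)=\max\{\Delta_a(\lambda):\lambda\in\Theta,\ \lambda_i=\mu_i\ \ \forall i\notin I\}.$$
If (A2) fails at $\theta=\mu$, then for some pair $(I,a)$ with $\varepsilon>0$ the event
$$E=\Big\{a_j=a,\ \sum_{i\in I}N_i<\beta\varepsilon\ln n\Big\}$$
occurs. Fix such a pair and a maximizer $\lambda$, and put $u=\varepsilon/(4H)$. Let $\xi_i'=u\xi_i+(1-u)\mathrm{Bern}(\lambda_i)$ for $i\in I$, and leave the other sources unchanged. The mean vector $u\mu+(1-u)\lambda$ lies in $\Theta$, and there $a$ has gap at least $\varepsilon-2Hu=\varepsilon/2$.

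Apply (5) with $\rho_i=u$ on $I$. The function $x\ln(4H/x)$ increases on $(0,1]$, so $\beta\varepsilon\ln(1/u)\le\frac12$. Hence $\mathbb P_{\xi'}(E)\ge n^{-1/2}\mathbb P_\xi(E)$, and (4) yields $\mathbb P_\xi(E)\le n^{-1/2+o(1)}$. A union bound over the finitely many pairs completes the proof. ∎

**Lemma 11.** *For each suboptimal $a$, there is $\gamma>0$ such that*
$$\mathbb P_\xi(\text{the audit passes in epoch }j\text{ and }a_j=a)\le n^{-1-\gamma+o(1)}.$$

*Proof.* Take $j\ge1$, and let $\mathcal V$ be the finite set from Lemma 13. Put
$$\Delta=\Delta_a(\mu),\qquad\delta=\frac{\Delta}{4H|\mathcal V|},\qquad\kappa=\min\{|v_i|:v\in\mathcal V,\ v_i\ne0\},$$
$$\gamma_0=(\delta\kappa/2)^2\le\tfrac1{64},\qquad b_j=w_j/\gamma_0.$$

**Step 1: reduction to finitely many directions.** Suppose that $a_j=a$ and the audit passes with witness $\theta$. Write $\theta-\mu=\sum_v\omega_vv$ as in Lemma 13, and set
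$$\lambda=\mu+\sum_{v:\,\omega_v<\delta}\omega_vv\in\Theta.$$
Then $\|\lambda-\mu\|_\infty\le\Delta/(4H)$, so $\Delta_a(\lambda)\ge\Delta/2$. The vectors $\lambda$ and $\theta$ differ only on the supports of those $v$ with $\omega_v\ge\delta$. By (A2), one such $v$ satisfies
$$\sum_{i:v_i\ne0}N_i\ge\frac{\beta\Delta}{2|\mathcal V|}\ln n.\tag{6}$$
For this $v$, Lemma 13 gives $\mu+\delta v\in\Theta$ and $\mathrm{sign}(v_i)(\theta_i-\mu_i)\ge\delta|v_i|$. If $N_i>b_j$, then (A1) gives $|\theta_i-\hat\mu_i|<\delta\kappa/2$. With $z=\mu+\delta v/2$, it follows that
$$v_i\ne0\ \text{ and }\ N_i>b_j\quad\Longrightarrow\quad v_i(\hat\mu_i-z_i)>0.\tag{7}$$
It thus suffices to fix $v\in\mathcal V$ with $\mu+\delta v\in\Theta$ and to bound the probability of the event $E_v$ that $a_j=a$, (6) and (7) all hold.

**Step 2: the alternative instance.** For each $i$ with $v_i\ne0$, define a distribution $\tilde\xi_i$ with mean $z_i$ as follows.

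- If $\xi_i$ gives positive mass to $\{x:v_i(x-z_i)>0\}$, use the exponential tilt $\tilde\xi_i(dx)=e^{\zeta_ix-\psi_i}\xi_i(dx)$ with mean $z_i$. It exists, with $\zeta_i$ of the same sign as $v_i$, because the tilted mean moves continuously from $\mu_i$ toward the corresponding endpoint of the support. Put $\rho_i(x)=(1+e^{\zeta_ix-\psi_i})/2$.
- Otherwise, use $\tilde\xi_i=\mathrm{Bern}(z_i)$ and put $\rho_i=\frac12$.

Let $\xi_i'=(\xi_i+\tilde\xi_i)/2$ for these $i$, and leave the other sources unchanged. The instance $\xi'$ does not depend on $j$. Its mean vector is $\mu+\delta v/4\in\Theta$, where $a$ has gap at least $\Delta/2$.

**Step 3: the likelihood ratio.** Work on $E_v$, and take $i$ with $v_i\ne0$. If $N_i>b_j$, then by (7) we are almost surely in the first case above. The inequality $(1+y)/2\ge\sqrt y$, followed by (7) and Pinsker's inequality, gives
$$\sum_{s\le N_i}\ln\rho_i(X_{i,s})\ge\frac{N_i}2(\zeta_i\hat\mu_i-\psi_i)\ge\frac{N_i}2\mathrm{KL}(\tilde\xi_i,\xi_i)\ge N_i(z_i-\mu_i)^2\ge\gamma_0N_i.$$
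Here we used $\mathrm{KL}(\tilde\xi_i,\xi_i)=\zeta_iz_i-\psi_i$. If $N_i\le b_j$, the same sum is at least $-N_i\ln2\ge\gamma_0N_i-b_j$.

By (6), the product in (5) is therefore at least $n^\gamma e^{-db_j}$ on $E_v$, where $\gamma=\gamma_0\beta\Delta/(2|\mathcal V|)$. Since $b_j=O(\ln(j+2))$, we have $e^{db_j}=n^{o(1)}$. Now (4) and (5) give $\mathbb P_\xi(E_v)\le n^{-1-\gamma+o(1)}$. ∎

We now prove the theorem. By (2) and Lemma 10, failed audits contribute regret $\sum_jO((j+2)^{-2})<\infty$. By Lemma 11, passed audits contribute at most $\sum_j2^{-j(\gamma-o(1))}<\infty$ for each suboptimal action. ∎

## Appendix B. Proof of the Lower Bounds

### B.1 Proof of Theorem 4

Fix a self-reliant $\pi$, an instance $\nu$ and a rate $h$. By concavity, the numbers
$$q_t=\frac{h(t)-h(t-1)}{h(1)}$$
are nonincreasing, and $q_1=1$. Define a self-reliant policy $\pi^{\nu,h}$ as follows. It draws $\tau$ with $\mathbb P(\tau\ge t)=q_t$. In rounds $t\le\tau$, it discards its outcomes and plays the actions of a simulation of $\pi$ on $\nu$. After round $\tau$, it starts $\pi$ afresh on the real outcomes. For every $\lambda\in\Lambda$,
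$$R_T(\pi^{\nu,h};\lambda)\le\frac{h(T)}{h(1)}+R_T(\pi;\lambda).\tag{8}$$

**Lemma 12.** *Suppose that a follower has $F_T(\pi^{\nu,h};\lambda)=o(h(T)^p)$ for all $p>0$ and $\lambda\in\mathrm{Alt}(\nu)$. Then $\liminf_TF_T(\pi;\nu)/\ln h(T)\ge c^*(\nu)$.*

*Proof.* We may assume that $\mathrm{Alt}(\nu)$ is nonempty and that the liminf is finite. Let $Q_\lambda$ be the law of the follower's view when the leader's actions are those of $\pi$ on $\nu$, while the follower's own outcomes come from $\lambda$. Thus $Q_\nu$ is the true law behind $\pi$ on $\nu$.

Let $M_a(T)$ count the follower's plays of $a$. Choose a sequence of horizons that attains the liminf and along which $\mathbb E_{Q_\nu}M_a(T)/\ln h(T)$ converges to a finite $\eta_a$ for each suboptimal $a$. Set $\eta_a=0$ for optimal $a$. The liminf equals $\sum_a\eta_a\Delta_a$, so it suffices to show that $\eta$ is feasible in (1).

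Let $\mathcal A^*$ be the set of optimal actions of $\nu$, and define
$$Z_T=\frac{h(1)}{h(T)}\sum_{t\le T}q_t\mathbf 1\{B_t\in\mathcal A^*\}\in[0,1].$$
Since $q_t\le1$, along the chosen sequence
$$1-\mathbb E_{Q_\nu}Z_T\le\frac{h(1)F_T(\pi;\nu)}{h(T)\Delta_{\min}}\to0.$$

Fix $\lambda\in\mathrm{Alt}(\nu)$, and let $\Delta'>0$ be the smallest gap under $\lambda$ of an action in $\mathcal A^*$. Behind $\pi^{\nu,h}$ on $\lambda$, and conditionally on $\tau\ge t$, the follower's view of the first $t$ rounds has law $Q_\lambda$. Therefore
$$F_T(\pi^{\nu,h};\lambda)\ge\Delta'\sum_{t\le T}q_tQ_\lambda(B_t\in\mathcal A^*)=\Delta'\,\frac{h(T)}{h(1)}\,\mathbb E_{Q_\lambda}Z_T.$$
The hypothesis gives $\mathbb E_{Q_\lambda}Z_T\le h(T)^{-1+o(1)}$.

The leader's actions have the same law under $Q_\nu$ and $Q_\lambda$, so only the follower's outcomes contribute to the divergence. We apply the chain rule and then data processing to a Bernoulli variable with conditional mean $Z_T$, as in Garivier, Ménard and Stoltz (2019). This gives
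$$\sum_a\mathbb E_{Q_\nu}[M_a(T)]\,\mathrm{KL}(\nu_a,\lambda_a)\ge\mathrm{kl}\big(\mathbb E_{Q_\nu}Z_T,\mathbb E_{Q_\lambda}Z_T\big)\ge(1-o(1))\ln h(T),$$
where the last step uses $\mathrm{kl}(x,y)\ge x\ln(1/y)-\ln2$. The divergences vanish on $\mathcal A^*$ and are finite elsewhere. Dividing by $\ln h(T)$ and taking the limit yields $\sum_a\eta_a\mathrm{KL}(\nu_a,\lambda_a)\ge1$. ∎

**Part (i).** By (8), $\pi^{\nu,g}\in\mathcal L(g)$. A $g$-consistent follower thus satisfies the hypothesis of Lemma 12 with $h=g$.

**Part (ii).** Take
$$h(T)=\sum_{t\le T}\frac1{t\ln\ln(t+15)}.$$
This is a rate with $\ln T/\ln\ln(T+15)\le h(T)=o(\ln T)$, so $\ln h(T)\sim\ln\ln T$. Let $\pi'$ toss one coin at the start, and then use $\pi$ with probability $1-\delta$ and $\pi^{\nu,h}$ otherwise. Its regret bound follows from (8). For any follower and any $\lambda$,
$$F_T(\pi';\lambda)=(1-\delta)F_T(\pi;\lambda)+\delta F_T(\pi^{\nu,h};\lambda).$$
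The assumed bound on the left side implies the hypothesis of Lemma 12. Its conclusion, inserted in this identity at $\lambda=\nu$, proves the claim. ∎

### B.2 Proof of Proposition 9

Let $\nu$ and $\lambda$ be the instances in which arm 2 has mean $\frac14$ and $\frac34$, respectively. Let $L_t$ be the likelihood ratio of $\nu$ to $\lambda$ for the leader's samples before round $t$. Each sample of arm 2 multiplies it by $3$ or $\frac13$. The leader plays arm 2 exactly when $L_t<t$. By induction, $L_t\le3t$.

Under $\lambda$, $L_t$ has mean one, so the leader plays arm 1 in round $t$ with probability at most $1/t$. Under $\nu$, Wald's identity shows that its expected number of plays of arm 2 is
$$\frac{\mathbb E_\nu\ln L_{T+1}}{\mathrm{kl}(\frac14,\frac34)}\le\frac{\ln(3T+3)}{\mathrm{kl}(\frac14,\frac34)}.$$
The leader's regret is therefore $O(\ln T)$ on both instances.

Let $M$ be the follower's number of plays of arm 2 up to round $T$. For $t\le T$, the likelihood ratio of the joint history before round $t$ is at most $3t\cdot3^M$. Hence
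$$4F_T(\lambda)=\sum_{t\le T}\mathbb P_\lambda(B_t=1)\ge\mathbb E_\nu\Big[3^{-M-1}\sum_{t\le T}\frac{\mathbf 1\{B_t=1\}}t\Big]\ge\mathbb E_\nu\big[3^{-M-1}(\ln T-M)_+\big].$$
Suppose that $F_T(\nu)=\mathbb E_\nu M/4\le\frac1{16}\ln\ln T$. Then $M\le\frac12\ln\ln T$ with probability at least $\frac12$ under $\nu$, and so
$$F_T(\lambda)\ge\tfrac1{24}(\ln T)^{-(\ln3)/2}(\ln T-\ln\ln T).$$
Since $(\ln3)/2<1$, this exceeds $\frac1{16}\ln\ln T$ for all large $T$. ∎

## Appendix C. Technical Lemma

The following is a form of the classical conformal decomposition (Rockafellar, 1969).

**Lemma 13.** *For every polytope $\Theta\subset\mathbb R^d$, there is a finite nonempty set $\mathcal V$ of vectors with sup norm one that has the following property. For all $\mu,\theta\in\Theta$, we can write $\theta-\mu=\sum_{v\in\mathcal V}\omega_vv$ with $\omega_v\ge0$, in such a way that*

1. *$\mathrm{sign}(v_i)(\theta_i-\mu_i)\ge\omega_v|v_i|$ for all $i$, whenever $\omega_v>0$;*
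2. *$\mu+\sum_v\omega_v'v\in\Theta$ whenever $0\le\omega_v'\le\omega_v$ for all $v$.*

*Proof.* Write $\Theta=\{x:Ax\le b\}$, adding redundant constraints so that every coordinate vector is a row of $A$. For each pattern $\sigma$ that assigns a value in $\{-1,0,1\}$ to each row, the cone
$$C_\sigma=\{u:\mathrm{sign}((Au)_r)\in\{0,\sigma_r\}\text{ for every row }r\}$$
is polyhedral and hence finitely generated. Let $\mathcal V$ consist of normalized finite generating sets of all these cones.

Given $\mu$ and $\theta$, let $\sigma$ be the sign pattern of $A(\theta-\mu)$, and expand $\theta-\mu$ in the generators of $C_\sigma$. In each row, all nonzero terms of the expansion have the same sign. For the coordinate rows, this gives the first property. It also shows that $(A(\mu+\sum_v\omega_v'v))_r$ lies between $(A\mu)_r$ and $(A\theta)_r$. Both are at most $b_r$, which gives the second property. ∎
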